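# Extended Formulations for Chance-Constrained Programming with General Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The intersection of mixing sets with a 0–1 knapsack constraint models a joint chance constraint with a random right-hand side and finitely many scenarios. For $d$ rows and $n$ scenarios, the exact formulations known to us have worst-case size $n^{d-O(1)}$. We ask how small a linear extended formulation can be when $d$ is fixed and the probabilities are arbitrary. We study the dominant of the convex hull, which is exact for all nonnegative costs on the row and scenario variables. For this polyhedron we construct a formulation of size $O(n^{3d/4+1/(4d)})$. We also prove, without complexity assumptions, that for every $d\ge3$ and $\epsilon>0$ some instances require size $n^{3(d-1)/4-\epsilon}$. The lower bound applies to the convex hull as well. If the knapsack has integer data and capacity at most $n^t$, with $t>2$, then the worst-case exponent for the dominant is $\min\{d/2+t,\,3d/4\}$, up to an additive constant independent of $d$ and $t$.

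## 1 Introduction

Service level requirements in planning models are often expressed by a joint chance constraint. With randomness confined to the right-hand side, the chance-constrained program (CCP) reads

$$\min\{\mathbf c^T\mathbf x:\ \mathbf y=\mathbf{Ax},\ \ \mathbb P\{\mathbf y\ge \mathbf h(\omega)\}\ge1-\tau,\ \ \mathbf x\in\mathcal X\},$$

where $0<\tau<1$ and $\mathbf y$ has $d$ components, called rows. We write $[i,j]$ for the set of integers from $i$ to $j$. Suppose there are $n$ scenarios $\mathbf h_1,\dots,\mathbf h_n\in\mathbb R^d_+$ with positive probabilities $\pi_1,\dots,\pi_n$. Let $z_i=1$ mean that scenario $i$ is dropped, and $z_i=0$ that it is kept. Following [18], the chance constraint is modeled by

$$\mathcal Q=\Big\{(\mathbf y,\mathbf z)\in\mathbb R^d_+\times\{0,1\}^n:\ \sum_{i=1}^n\pi_iz_i\le\tau,\ \ y_r\ge h_{ri}(1-z_i)\ \ \forall r,i\Big\}.$$

Let $p$ be the largest number of scenarios that can be dropped together. We assume $2\le p<n$. Throughout, $d$ is fixed, and constants in $O(\cdot)$ may depend on it.

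Each row of $\mathcal Q$ is a mixing set [11]. Without the knapsack constraint, the star inequalities of the individual rows describe the convex hull [3, 14], and there is a compact extended formulation (see [19]). With the knapsack constraint, strong inequalities for one row were derived in [2, 15, 18, 26]. For several rows, Küçükyavuz [15] aggregates the rows into one. Zhao, Huang and Zeng [26] instead blend inequalities of different rows, and prove facet conditions for two rows and equal probabilities. A survey is given in [16].

These inequalities give partial descriptions. The exact descriptions known to us are disjunctive. They enumerate either the $(1-\tau)$-efficient points [5, 22] or the combinations of row thresholds [15, 24], whose numbers can be of order $p^{d-1}$ and $p^d$. Aggregation and blending try to avoid this enumeration. In this paper we ask how much of it can be avoided by any exact linear formulation, for the general probabilities considered in [26].

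The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities in a polyhedron that has $P$ as an affine image. For general probabilities, $\operatorname{xc}(\operatorname{conv}\mathcal Q)$ can be superpolynomial already for $d=1$, because $\operatorname{conv}\mathcal Q$ projects onto an arbitrary knapsack polytope [21]. This effect comes from objectives that reward dropping scenarios. In a CCP, $\mathbf z$ carries either no cost or a penalty. We therefore study the dominant

$$\mathcal D=\operatorname{conv}\mathcal Q+\mathbb R^{d+n}_+ .$$

A relaxation of $\mathcal Q$ gives the correct optimal value for every nonnegative objective if and only if it lies in $\mathcal D$. Define

$$\rho_d=d-\frac{\lfloor d^2/4\rfloor}{d},$$

which equals $3d/4$ for even $d$ and $3d/4+1/(4d)$ for odd $d$. Our results are as follows.

- For $d\ge2$ and arbitrary probabilities, $\operatorname{xc}(\mathcal D)=O(n+p^{\rho_d})$ (Theorem 2.1).
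- For $d\ge3$ and $\epsilon>0$, there are arbitrarily large instances on which every polyhedron between $\operatorname{conv}\mathcal Q$ and $\mathcal D$ has extension complexity at least $n^{3(d-1)/4-\epsilon}$ (Theorem 4.1). The exponent for $\mathcal D$ is thus determined to within less than one.
- If the knapsack has integer data and capacity $\mu$, then $\operatorname{xc}(\operatorname{conv}\mathcal Q)=O(p^{d/2}n\mu)$ (Theorem 2.2). For $\mu\le n^t$ with $t>2$, the worst-case exponent for $\mathcal D$ is $\min\{d/2+t,3d/4\}$ up to an absolute constant (Corollary 4.1.1).

The lower bounds concern worst-case instances and linear formulations in the variables $(\mathbf y,\mathbf z)$. They make no claim about the projection onto $\mathbf y$.

Our formulations combine the partition of Overmars and Yap [20] with the meet-in-the-middle method of Horowitz and Sahni [12]. The closest lower bound known to us is that of Gajarský, Hliněný and Tiwary [8], who exclude fixed-parameter formulations for independent sets of bounded size, with an unspecified constant in the exponent. To identify the constant, we prove a general lower bound for solution sets of additive equations (Theorem 3.1). It draws on the covering argument of Yannakakis [25], the unique disjointness inequalities of [7, 13], and Gomory's lifting through group homomorphisms [9]. We also borrow the use of inner products and sunflowers from communication complexity [6, 10, 17], and the idea of a bramble from [23].

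Section 2 constructs the formulations. Section 3 develops the general lower bound, and Section 4 applies it to $\mathcal Q$. Section 5 lists some open questions.

## 2 Extended formulations derived from decoupling

In each row $r$, sort the scenarios by nonincreasing $h_{ri}$, and let $\langle j\rangle_r$ be the scenario in position $j$. For a threshold vector $\mathbf k\in[0,p]^d$, define

$$S(\mathbf k)=\{\langle j\rangle_r:\ r\in[1,d],\ j\le k_r\},\qquad y_r(\mathbf k)=h_{r\langle k_r+1\rangle_r}.$$

Let $\mathbf v(\mathbf k)$ consist of $\mathbf y(\mathbf k)$ and the incidence vector of $S(\mathbf k)$. We call $\mathbf k$ *feasible* if $S(\mathbf k)$ has probability at most $\tau$, in which case $\mathbf v(\mathbf k)\in\mathcal Q$.

Given $(\mathbf y,\mathbf z)\in\mathcal Q$, let $k_r(\mathbf z)$ be the number of scenarios that precede the first kept scenario of row $r$. Then $\mathbf k(\mathbf z)$ is feasible and $(\mathbf y,\mathbf z)\ge\mathbf v(\mathbf k(\mathbf z))$. Hence

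$$\mathcal D=\operatorname{conv}\{\mathbf v(\mathbf k):\mathbf k\text{ feasible}\}+\mathbb R^{d+n}_+ . \tag{1}$$

A *network* is an acyclic digraph with a source, a sink, and a vector label on each arc. The label of a source–sink path is the sum of its arc labels. The convex hull of the path labels is a linear image of the unit flow polytope, which has one inequality per arc. We take unions of networks by identifying their sources and their sinks.

On a box $\prod_r[l_r,u_r]\subseteq[0,p]^d$, a scenario is *active in row $r$* if its position in that row lies in $[l_r+1,u_r]$. Otherwise its membership in $S(\mathbf k)$ does not depend on $k_r$ within the box. The following partition is essentially that of [20].

**Proposition 2.1** *For each $r\in[1,d]$, let $\beta_r$ be a positive integer and $N_r\subseteq[1,r-1]$. Then $[0,p]^d$ can be partitioned into at most*

$$\prod_{r=1}^d\Big(\Big\lceil\frac{p+1}{\beta_r}\Big\rceil+\sum_{s\in N_r}\beta_s\Big)$$

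*boxes with the following properties. Side $r$ contains at most $\beta_r$ integers, and no scenario is active both in row $r$ and in a row of $N_r$.*

**Proof** Choose the sides in order. Once sides $1,\dots,r-1$ are chosen, at most $\sum_{s\in N_r}\beta_s$ scenarios are active in the rows of $N_r$. Divide $[0,p]$ into $\lceil(p+1)/\beta_r\rceil$ intervals of at most $\beta_r$ integers. For each of those scenarios whose position in row $r$ is $j\le p$, also cut between $j-1$ and $j$. Use the resulting intervals as the choices for side $r$. □

**Theorem 2.1** *Let $d\ge2$. For arbitrary probabilities, $\operatorname{xc}(\mathcal D)=O(n+p^{\rho_d})$. Moreover, if the functions $c_r$ are nondecreasing and $\boldsymbol\alpha\ge0$, then $\sum_rc_r(y_r)+\boldsymbol\alpha^T\mathbf z$ can be minimized over $\mathcal Q$ with $O(n\log n+p^{\rho_d}\log^dp)$ arithmetic operations and function evaluations.*

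For $d\ge5$ we have $\rho_d<d-1$, so the algorithm is faster in the worst case than listing the efficient points. We illustrate the construction before proving the theorem.

**Example 1** (Example 2 in [15]) Here $d=2$ and $\tau=0.4$. Row 1 begins with scenario 1, of probability $0.2$. Row 2 begins with scenarios $7,4,2,5,8$. No scenario is active in both rows on the box $[0,1]\times[0,5]$, and the choices $k_2=0,\dots,5$ use the probabilities $0,\ 0.04,\ 0.10,\ 0.24,\ 0.30,\ 0.34$. Form the path $5\to4\to\dots\to0$, and join each of its nodes to the sink. The arc for $k_1=0$ enters at node 5, and the arc for $k_1=1$ enters at node 2. The source–sink paths are exactly the feasible vectors in the box.

**Proof of Theorem 2.1** Let $\ell=\lfloor d/2\rfloor$, $L=[1,\ell]$ and $R=[\ell+1,d]$. Put

$$\beta=\lceil(p+1)^{(d-\ell)/d}\rceil,\qquad \beta'=\lceil(p+1)^{\ell/d}\rceil .$$

Apply Proposition 2.1 with $(\beta_r,N_r)=(\beta,\emptyset)$ for $r\in L$ and $(\beta_r,N_r)=(\beta',L)$ for $r\in R$. Since $\beta\beta'\ge p+1$, the number of boxes is

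$$O(\beta'^{\,\ell}\beta^{d-\ell})=O\big(p^{(\ell^2+(d-\ell)^2)/d}\big).$$

In each box, $\mathbf k_L$ and $\mathbf k_R$ each take $O(p^{\ell(d-\ell)/d})$ values.

Fix a box with lower corner $\mathbf l$. On this box, each component of $\mathbf v(\mathbf k)$ depends on $\mathbf k_L$ only or on $\mathbf k_R$ only. Therefore

$$\mathbf v(\mathbf k)=\mathbf v(\mathbf k_L,\mathbf l_R)+\big[\mathbf v(\mathbf l_L,\mathbf k_R)-\mathbf v(\mathbf l)\big]. \tag{2}$$

The *weight* of either term is the inner product of $\boldsymbol\pi$ with its $\mathbf z$-part. The vector $\mathbf k$ is feasible if and only if the two weights add up to at most $\tau$.

Create one node for each $\mathbf k_R$, and connect these nodes in a path, in order of nonincreasing weight and with zero labels. Join each node to the sink by an arc labeled with the second term of (2). For each $\mathbf k_L$, join the source to the first node with which $\mathbf k_L$ is feasible, if there is one. Label this arc with the first term of (2).

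The path labels are exactly the vectors $\mathbf v(\mathbf k)$ for feasible $\mathbf k$ in the box. The union over all boxes has $O(p^{\rho_d})$ arcs, because

$$\frac{\ell^2+(d-\ell)^2+\ell(d-\ell)}{d}=\rho_d .$$

By (1), another $n+d$ inequalities give a formulation of $\mathcal D$.

For the algorithm, note that (2) remains true when $y_r$ is replaced by $c_r(y_r)$. At most $dp$ scenarios can belong to a set $S(\mathbf k)$. A sum over those that lie outside $S(\mathbf k)$ is an orthant query in the space of positions. A range tree [4] therefore gives the weight and cost of each arc in $O(\log^dp)$ operations. Sorting and a shortest path computation finish the proof. □

Next, we decouple every pair of rows. This gives the convex hull itself when the probabilities have limited precision.

**Theorem 2.2** *Suppose the knapsack constraint has the same binary solutions as $\sum_ia_iz_i\le\mu$, where the $a_i$ and $\mu$ are positive integers. Then $\operatorname{xc}(\operatorname{conv}\mathcal Q)=O(p^{d/2}n\mu)$.*

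**Proof** Apply Proposition 2.1 with $\beta_r=\lceil\sqrt{p+1}\,\rceil$ and $N_r=[1,r-1]$. There are $O(p^{d/2})$ boxes, and on each of them every scenario is active in at most one row.

Fix a box $\prod_r[l_r,u_r]$. List the scenarios active in row 1 in their sorted order, then those active in row 2, and so on, and finally the remaining scenarios. A path decides the variables $z_i$ in this order, with $z_i=1$ forced for $i\in S(\mathbf l)$. A node records the place in the list, the knapsack weight used so far (at most $\mu$), and whether an active scenario of the current row has been kept.

The first kept active scenario $i$ of row $r$ contributes $h_{ri}$ to $y_r$. If there is none, an arc at the end of that row contributes $h_{r\langle u_r+1\rangle_r}$. This network has $O(n\mu)$ arcs, and each path label lies in $\mathcal Q$.

Conversely, let $(\mathbf y,\mathbf z)\in\mathcal Q$. The network of the box containing $\mathbf k(\mathbf z)$ has a path with label $(\mathbf y(\mathbf k(\mathbf z)),\mathbf z)$. Taking the union of the networks and adding the cone $\mathbb R^d_+\times\{0\}$ therefore gives $\operatorname{conv}\mathcal Q$. □

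These constructions show that the exponent $3d/4$ requires two features at once.

- If the probabilities are equal, then $\mu=p$ and Theorem 2.2 gives size $O(np^{d/2+1})$.
- If no scenario is among the first $p$ of two different rows, then the proof of Theorem 2.1 needs only one box and gives size $O(n+p^{\lceil d/2\rceil})$.

A small tolerance in the risk level also restores the exponent $d/2+O(1)$.

**Corollary 2.2.1** *Let $0<\epsilon\le1$, and let $\mathcal Q'$ be obtained from $\mathcal Q$ by replacing $\tau$ with $(1+\epsilon)\tau$. For arbitrary probabilities, some polyhedron between $\operatorname{conv}\mathcal Q$ and $\operatorname{conv}\mathcal Q'$ has extension complexity $O(np^{d/2+1}/\epsilon)$.*

**Proof** Use the preceding networks on $[0,p]^d$ with $a_i=\lceil p\pi_i/(\epsilon\tau)\rceil$ and $\mu=\lfloor p/\epsilon\rfloor+p$. A point of $\mathcal Q$ drops at most $p$ scenarios, so it satisfies this knapsack constraint. Every solution of this constraint satisfies $\sum_i\pi_iz_i\le\epsilon\tau\mu/p\le(1+\epsilon)\tau$. □

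## 3 Lower bounds derived from hashing

Let $C$ be a finite set, and consider a family of nonnegative functions on $C$. Its *covering number* is the least number of subsets of $C$ such that the support of every function in the family is a union of some of these subsets. Restricting the functions to a subset of $C$ cannot increase this number.

**Proposition 3.1** ([25]) *Let $C$ be a finite subset of a polyhedron $P$. The slack functions of the valid inequalities of $P$ have covering number at most $\operatorname{xc}(P)+1$ on $C$.*

**Proof** Lift each point of $C$ to a smallest extended formulation. By Farkas' lemma, each slack function is a nonnegative combination of the constant $1$ and the slacks of the inequalities in that formulation. Its support is the union of the supports of the terms used. □

Let $q$ be a prime, $\Gamma$ a finite-dimensional vector space over $\mathbb F_q$, and $E$ a finite set whose elements we call *sites*.

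**Definition 1** A *word* is a vector $\mathbf w=(w_e)_{e\in E}\in\Gamma^E$ with $\sum_ew_e=0$. A real function of the form $\sum_ef_e(w_e)$ is *local*. For $\lambda\in\mathbb F_q^E$, write $\lambda\cdot\mathbf w=\sum_e\lambda_ew_e$. For a set $F$ of words, let $\Lambda(F)$ be the subspace of those $\lambda$ for which $\lambda\cdot\mathbf w$ is constant on $F$. We call $F$ a *sunflower* if $\mathbf w\mapsto\lambda\cdot\mathbf w$ is injective on $F$ for every $\lambda\notin\Lambda(F)$.

**Theorem 3.1** *Fix $q$, $E$, an integer $M_0\ge2$ and $\epsilon>0$. There is a constant $c>0$, independent of $\Gamma$, with the following property. Let $C$ be a set of words. Let $\mathcal W$ be a nonempty family of pairwise intersecting subsets of $E$, each with at least two elements. Suppose that for every sunflower $F\subseteq C$ with $|F|\ge M_0$, there is a set $W\in\mathcal W$ on which every $\lambda\in\Lambda(F)$ is constant.*

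*Then the local functions that are nonnegative on all words have covering number at least $c|C|^{1-\epsilon}$ on $C$.*

**Proof** Put $K=\lceil|E|/\epsilon\rceil$, $M=\max\{M_0,\lceil|C|^{1/K}\rceil\}$ and $t=K|E|^2$. Constants in this proof depend only on $q,E,M_0,\epsilon$.

*Step 1: sunflower partitions.* We first show, as in [6], that a set $A$ of words containing no sunflower of size $M$ has at most $R=(Mq^{|E|})^{|E|}$ elements.

Suppose $|A|\ge2$. Take a maximal $F\subseteq A$ on which every $\lambda\notin\Lambda(A)$ is injective. It is a sunflower, so $|F|<M$. By maximality, each word of $A$ agrees with some word of $F$ under some $\lambda\notin\Lambda(A)$. Hence some $A'\subseteq A$ has $|A'|\ge|A|/(Mq^{|E|})$ and $\dim\Lambda(A')>\dim\Lambda(A)$. After at most $|E|$ repetitions only one word remains, which proves the bound.

Thus every subset of $C$ can be partitioned into sunflowers of size $M$ and a remainder of size at most $R=O(|C|^\epsilon)$. Fix one such partition for each subset.

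*Step 2: a random nonnegative local function.* Choose a site $e_W\in W$ for each $W\in\mathcal W$. Let $V$ be the direct sum of one block $\mathbb F_q^t$ for each pair $(W,e')$ with $e'\in W\setminus\{e_W\}$. For $\mathbf v=(v_W)_{W\in\mathcal W}$ with $v_W\in\mathbb F_q^t$, define $\mathbf s(\mathbf v)\in V^E$ as follows. Block $(W,e')$ of $s_e(\mathbf v)$ is $v_W$ if $e=e'$, is $-v_W$ if $e=e_W$, and is zero otherwise.

The vector $s_e(\mathbf v)$ determines, and is determined by, the values $v_W$ with $e\in W$. Let $L_e\subseteq V$ be its range. If $s_e\in L_e$ for all $e$ and $\sum_es_e=0$, then block $(W,e')$ of this equation says that $e'$ and $e_W$ see the same value $v_W$. Hence $\mathbf s=\mathbf s(\mathbf v)$ for some $\mathbf v$.

Let $\chi_W=1$ if $v_W\ne0$, and $\chi_W=0$ otherwise. Since the sets in $\mathcal W$ pairwise intersect, each monomial of $(\sum_W\chi_W-1)^2$ is determined by a single $s_e(\mathbf v)$. Assigning each monomial to such a site defines functions $f_e$ on $L_e$ with

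$$f(\mathbf s(\mathbf v)):=\sum_ef_e(s_e(\mathbf v))=\Big(\sum_W\chi_W-1\Big)^2 .$$

Give each $f_e$ a sufficiently large value outside $L_e$. Then $f(\mathbf s)\ge0$ whenever $\sum_es_e=0$. Also $f(0)=1$, and $f(\mathbf s(\mathbf v))=0$ if exactly one $v_W$ is nonzero.

Let $X:\Gamma\to V$ be a uniformly random linear map, and write $X\mathbf w=(Xw_e)_{e\in E}$. The function $f_X(\mathbf w)=f(X\mathbf w)$ is local and nonnegative on all words. With $\delta=|V|^{-|E|}$, each word satisfies $X\mathbf w=0$ with probability at least $\delta$.

Fix $A\subseteq C$. Let $Z_A$ be the number of $\mathbf w\in A$ with $X\mathbf w=0$ if $f_X$ is positive on all of $A$, and let $Z_A=0$ otherwise. We will show that

$$\mathbb E\,Z_A=O(R). \tag{3}$$

This suffices. Indeed, suppose the support of every $f_X$ is a union of sets among $A_1,\dots,A_g$. Then every $\mathbf w\in C$ with $X\mathbf w=0$ is counted by some $Z_{A_i}$. Taking expectations gives $\delta|C|\le g\cdot O(R)$.

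*Step 3: few words are exceptional.* For a subspace $U$ of the dual space $V^*$, write $X_U=(u\circ X)_{u\in U}$ and

$$A_U=\{\mathbf w\in A:\ u(Xw_e)=0\ \ \forall u\in U,\ e\in E\}.$$

Let $F_U(\mathbf w)$ be the sunflower containing $\mathbf w$ in the fixed partition of $A_U$, if there is one. It is determined by $X_U$.

A *test* is a vector $\psi\in(V^*)^E$, acting by $\psi(\mathbf s)=\sum_e\psi_e(s_e)$. There are $1/\delta$ tests. Suppose $F=F_U(\mathbf w)$ is defined. A test is *trivial* if it lies in the span of the tests $(\lambda_eu)_{e\in E}$ for which $\lambda\in\Lambda(F)$ or $u\in U$. With $\zeta=e^{2\pi i/q}$, put

$$b(\psi)=\frac1M\sum_{\mathbf w'\in F}\zeta^{\psi(X\mathbf w')} .$$

We call $\psi$ *bad for $(\mathbf w,U)$* if $F$ is defined, $\psi$ is nontrivial and $|b(\psi)|\ge\delta$.

Extend a basis of $U$ to a basis $(u_j)$ of $V^*$, and write $\psi_e=\sum_j\lambda^j_eu_j$. Then

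$$\psi(X\mathbf w')=\sum_j(u_j\circ X)(\lambda^j\cdot\mathbf w').$$

If $\psi$ is nontrivial, then $\lambda^j\notin\Lambda(F)$ for some $j$ with $u_j\notin U$. For this $j$, the vectors $\lambda^j\cdot\mathbf w'$ with $\mathbf w'\in F$ are distinct. The functionals $u_j\circ X$ are independent and uniform. So, conditionally on $X_U$, the difference $\psi(X\mathbf w')-\psi(X\mathbf w'')$ is uniform for distinct $\mathbf w',\mathbf w''\in F$. This gives $\mathbb E[|b(\psi)|^2\mid X_U]=1/M$, and hence

$$\mathbb P\{\psi\text{ is bad for }(\mathbf w,U)\mid X_U\}\le\frac1{\delta^2M}. \tag{4}$$

For a sequence of tests $\psi^1,\dots,\psi^K$, let $U_j$ be the span of all components of the first $j$ tests, with $U_0=\{0\}$. The event that $\psi^j$ is bad for $(\mathbf w,U_{j-1})$ is determined by $X_{U_j}$. By (4), all $K$ events occur with probability at most $(\delta^2M)^{-K}$.

Call $\mathbf w\in A$ *exceptional* if this happens for some sequence, or if $\mathbf w$ lies in the remainder of some $A_U$. The numbers of sequences and of subspaces are constant. The expected number of exceptional words is therefore $O(|C|M^{-K}+R)=O(R)$.

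*Step 4: any other word produces a zero.* Suppose $\mathbf w\in A$ satisfies $X\mathbf w=0$ and is not exceptional. Then $F_U(\mathbf w)$ is defined for every $U$. Start from $U=\{0\}$, and add the components of a bad test to $U$ as long as one exists. The process stops after fewer than $K$ rounds. It leaves $\dim U<K|E|$ and no bad test.

Let $F=F_U(\mathbf w)$. The trivial tests vanish on

$$T=\{\mathbf s\in V^E:\ \lambda\cdot\mathbf s=0\ \ \forall\lambda\in\Lambda(F),\quad u(s_e)=0\ \ \forall u\in U,\ e\in E\}.$$

We have $X\mathbf w'\in T$ for all $\mathbf w'\in F$, because $\mathbf w\in F\subseteq A_U$ and $X\mathbf w=0$. For $\mathbf s\in T$, Fourier inversion shows that the fraction of $\mathbf w'\in F$ with $X\mathbf w'=\mathbf s$ is

$$\delta\sum_\psi\zeta^{-\psi(\mathbf s)}b(\psi).$$

Each trivial test, including $\psi=0$, contributes $1$ to the sum. There are fewer than $1/\delta$ other tests, and each contributes less than $\delta$ in absolute value. The fraction is thus positive, so $X$ maps $F$ onto $T$.

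Take the set $W$ that the hypothesis gives for $F$, and consider vectors $\mathbf v$ that are zero except for $v_W$. Every $\lambda\in\Lambda(F)$ is constant on $W$, so $\lambda\cdot\mathbf s(\mathbf v)=0$. The other equations of $T$ impose at most $|E|\dim U<t$ homogeneous linear conditions on $v_W$. Hence $\mathbf s(\mathbf v)\in T$ for some $v_W\ne0$, and $f_X$ vanishes at a word of $F\subseteq A$.

It follows that $Z_A$ never exceeds the number of exceptional words. This proves (3). □

We now apply Theorem 3.1 to one integer equation. Let $I$ be a finite set of *positions*. Let the sites $E$ be a list of subsets covering $I$, in which every listed subset occurs at least twice. For $\mathbf x\in[0,B-1]^I$, write $\mathbf x_e$ for its restriction to $e$, and call $\sum_ef_e(\mathbf x_e)$ a local function of $\mathbf x$.

For $P\subseteq I$, let $E(P)$ be the set of sites that meet $P$. Two positions are adjacent if some site contains both, and connectedness refers to this adjacency.

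**Theorem 3.2** *Suppose an integer $\eta\le|I|/2$ has the following properties.*

1. *Any two sets of more than $\eta$ positions meet a common site.*
2. *Any set of more than $2\eta$ positions contains a connected set of more than $\eta$ positions.*

*Let $\gamma\in[1,\eta]$. For infinitely many $B$, there are an integer $\kappa_0$ and a local function $\kappa=\sum_e\kappa_e<B^{\gamma+1}$, with nonnegative integer terms, such that the nonnegative local functions on*

$$C=\{\mathbf x\in[0,B-1]^I:\ \kappa(\mathbf x)=\kappa_0\}$$

*have covering number at least $B^{|I|-2\eta+\gamma-3}$.*

**Proof** Fix a prime $q\ge|E|^\gamma$. Let $B=q^b$ with $b$ large, and identify $[0,B-1]$ with $\mathbb F_q^b$. For each site, choose an independent, uniformly random function $\phi_e:[0,B-1]^e\to\mathbb F_q^{b\gamma}$. Independently, mark each point $\mathbf x$ with probability $B^{-\gamma'}$, where $\gamma'=2\eta-2\gamma+1$.

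Put $L=|I|+1$. A *forbidden configuration* consists of

- a number $\nu\in\{1,2\}$ and a nonempty set $J\subseteq I$ with $|J|<\gamma'+\nu\gamma$;
- vectors $\lambda^1,\dots,\lambda^\nu\in\mathbb F_q^E$ whose restrictions to $E(J)$ are linearly independent;
- marked points $\mathbf x^0,\dots,\mathbf x^L$ that agree outside $J$ and have pairwise distinct restrictions to every site in $E(J)$, such that each sum $\sum_e\lambda^j_e\phi_e(\mathbf x^i_e)$ is independent of $i$.

For given $\nu$, $J$ and $\lambda^1,\dots,\lambda^\nu$, there are at most $B^{|I|+|J|L}$ candidate tuples of points. The values $\phi_e(\mathbf x_e^i)$ with $e\in E(J)$ are independent, so a tuple qualifies with probability at most $B^{-(\gamma'+\nu\gamma)L}$. The expected number of forbidden configurations is therefore $O(1/B)$.

The number of marked points is binomial with mean $B^{|I|-\gamma'}\ge B$. For large $B$ we can thus fix an outcome with no forbidden configuration and at least $\frac12B^{|I|-\gamma'}$ marked points.

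Let $\kappa_e(\mathbf x_e)$ be the integer whose digits in base $|E|q$ are the entries of $\phi_e(\mathbf x_e)$. No carries occur in $\kappa=\sum_e\kappa_e$. So $\kappa$ determines $\sum_e\phi_e$, and $\kappa<(|E|q)^{b\gamma}\le B^{\gamma+1}$. Let $\kappa_0$ be its most frequent value on the marked points. The set $C'$ of marked points in $C$ satisfies

$$|C'|\ge\tfrac12B^{|I|-2\eta+\gamma-2}. \tag{5}$$

We next encode each $\mathbf x\in C$ as a word. The first component of $w_e$ is $\phi_e(\mathbf x_e)$. At one fixed site we subtract from it the common value of $\sum_e\phi_e$ on $C$. There is one further component for each pair of sites $\{e,e'\}$. It equals $\mathbf x_{e\cap e'}$ at one of the two sites, $-\mathbf x_{e\cap e'}$ at the other, and zero at all other sites.

Then $\sum_ew_e=0$. Since every subset is listed twice, $w_e$ and $\mathbf x_e$ determine each other.

Take $\mathcal W=\{E(P):|P|>\eta\}$. Its members have at least two elements, and they pairwise intersect by property 1. Let $F$ be a sunflower in the encoding of $C'$ with $|F|\ge L+1$. Let $J$ be the set of positions that are not constant on $F$. For $e\in E(J)$, the vector $w_e$ is not constant on $F$ and is therefore injective. Thus the restrictions $\mathbf x_e$ are pairwise distinct.

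The all-ones vector lies in $\Lambda(F)$, and there is no forbidden configuration with $\nu=1$. Hence $|J|\ge\gamma'+\gamma>\eta$. If every $\lambda\in\Lambda(F)$ is constant on $E(J)$, we take $W=E(J)$.

Otherwise, the absence of forbidden configurations with $\nu=2$ gives $|J|\ge\gamma'+2\gamma>2\eta$. By property 2, $J$ contains a connected set $P$ with $|P|>\eta$. Let $\lambda\in\Lambda(F)$, and let $e,e'$ share a position of $P$. The component $\{e,e'\}$ of $\lambda\cdot\mathbf w$ is $\pm(\lambda_e-\lambda_{e'})\mathbf x_{e\cap e'}$, and it is constant on $F$ only if $\lambda_e=\lambda_{e'}$. Since $P$ is connected, $\lambda$ is constant on $W=E(P)$.

So Theorem 3.1 applies to $C'$, and the functions it provides are nonnegative on all of $C$. With $\epsilon=1/(2|I|)$ we have $|C'|^\epsilon\le\sqrt B$. The claim follows from (5) for large $B$. □

The case of disjoint sites already has a consequence for the knapsack constraint alone. It is an unconditional polyhedral analogue of the conditional lower bound for subset sum in [1].

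**Corollary 3.2.1** *There are no constants $c$ and $0<\delta\le1$ such that every 0–1 knapsack polytope with $n$ items, integer weights and integer capacity $\mu$ has extension complexity $O(n^c\mu^{1-\delta})$.*

**Proof** Let $m$ be even and $I=[1,m]$. Take the singletons, each twice, as sites, and let $\eta=\gamma=m/2$. Theorem 3.2 gives an equation $\sum_r\kappa_r(x_r)=\kappa_0$ with covering number at least $B^{m/2-3}$.

Put $K=mB^{m/2+1}$ and $g_r=(m+1)^{r-1}+(m+1)^m$. Create an item of weight $\kappa_r(j)+Kg_r$ for each $r\in[1,m]$ and $j\in[0,B-1]$, and let $\mu=\kappa_0+K\sum_rg_r$. A packing of weight exactly $\mu$ has at most $m$ items. Comparing digits in base $m+1$ shows that it has one item for each $r$.

These packings therefore correspond to the points of $C$. They span a face on which every local function is linear, so the polytope has extension complexity at least $B^{m/2-3}-1$. Since $n=mB$ and $\mu=O(B^{m/2+1})$, this exceeds the proposed bound when $m$ and then $B$ are large. □

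## 4 Lower bounds for the intersection of mixing sets

**Theorem 4.1** *Fix $d\ge3$, $0<\tau<1/4$, $0\le\theta\le(d-1)/4$ and $\epsilon>0$. There are instances with arbitrarily many scenarios $n$ such that*

1. *the knapsack constraint is equivalent to one with positive integer data and capacity $\mu\le n^{\theta+2+\epsilon}$;*
2. *every polyhedron $P$ with $\operatorname{conv}\mathcal Q\subseteq P\subseteq\mathcal D$ satisfies*
$$\operatorname{xc}(P)\ge n^{(d-1)/2+\theta-\epsilon}.$$

Two remarks precede the proof.

- The choice $\theta=(d-1)/4$ gives the exponent $3(d-1)/4-\epsilon$. Since $p<n$, the bound also holds with $p$ in place of $n$.
- Adding a nonnegative constant to a row translates $\mathcal Q$. We can therefore arrange that $h_{1i}\le\dots\le h_{di}$ for all $i$. So the theorem holds for cumulative demand data, as in the lot-sizing model of [26].

The positions will be digits of the row variables. If a row takes values with $D$ digits in base $B$, then about $B^D$ scenarios suffice to couple the first $j$ digits of one row with the first $D-j$ digits of another. This suggests the following sites.

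**Proposition 4.1** *Let $m\ge2$, $D\equiv3\pmod4$ and $I=[1,m]\times[1,D]$. Position $(r,j)$ has row $r$ and depth $j$. For distinct $r,s\in[1,m]$ and $j\in[0,D]$, let*

$$e(r,s,j)=(\{r\}\times[1,j])\cup(\{s\}\times[1,D-j]).$$

*These sites satisfy the assumptions of Theorem 3.2 with $\eta=m(D+1)/4$.*

**Proof** Every site occurs at least twice, since $e(r,s,j)=e(s,r,D-j)$. Each full row is a site, and $\eta\le|I|/2$.

For property 1, suppose nonempty sets $P$ and $P'$ meet no common site. They occupy disjoint sets of rows, of sizes $\ell$ and $\ell'$ with $\ell+\ell'\le m$. Their least depths satisfy $j+j'\ge D+1$. Hence $u=D+1-j$ and $u'=D+1-j'$ satisfy $u+u'\le D+1$, and

$$|P|\,|P'|\le\ell\ell'uu'\le\frac{m^2}4\cdot\frac{(D+1)^2}4=\eta^2 .$$

For property 2, let $|J|>2\eta$. Let $j$ be the least depth in $J$, and put $u=D+1-j$. Each row has at most $u$ positions of $J$. So $u>(D+1)/2$, and thus $u>j$.

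Let $P$ be a connected component of $J$ containing a position of depth $j$. If $P$ occupies $\ell$ rows, then $\ell\ge|P|/u$, and $P$ contains all of $J$ in those rows. In the other rows, $J$ has only depths greater than $D-j$, and so at most $j$ positions per row. Therefore

$$|J|\le|P|+(m-\ell)j\le mj+|P|\,\frac{u-j}u .$$

If $|P|\le\eta$, then $|P|\le mu/2$, and the right-hand side is at most $m(u+j)/2=2\eta$. This is a contradiction. □

**Proof of Theorem 4.1** Let $m=d-1$. Choose $D\equiv3\pmod 4$ with $(m/2+3)/D<\epsilon$. Apply Theorem 3.2 to the sites of Proposition 4.1, with $\gamma=\lfloor\theta D\rfloor+1\le\eta$. Put $N=B^D$, and let $B$ grow while all other parameters stay fixed.

We read $\mathbf x\in[0,B-1]^I$ as the base-$B$ digits of $(y_1,\dots,y_m)\in[0,N-1]^m$, with the most significant digit at depth 1. The first $j$ digits of $y_r$ form the number $y_r^{(j)}=\lfloor y_r/B^{D-j}\rfloor$. A function of the site $e(r,s,j)$ is then a function of $(y_r^{(j)},y_s^{(D-j)})$.

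*The scenarios.* Let $\xi(y_r)$ be the integer obtained by reading the digits of $y_r$ in base $mB$. The function $\xi$ is strictly increasing. Put $N'=m\,\xi(N-1)=O(N)$, and let $\mathcal G=[0,N-1]^m\times[0,N']$. With $\mathbf e_r$ denoting unit vectors, we use

- *axis scenarios* $a\mathbf e_r$, for every $r\in[1,d]$ and every positive value $a$ of coordinate $r$ in $\mathcal G$;
- *pair scenarios* $aB^{D-j}\mathbf e_r+bB^j\mathbf e_s$, for $r<s\le m$, $j\in[1,D-1]$, $a\in[1,B^j-1]$ and $b\in[1,B^{D-j}-1]$;
- one zero scenario.

Scenarios with different indices are treated as distinct. Thus $N\le n=O(N)$. For $\mathbf y\in\mathcal G$, let $z_i(\mathbf y)=1$ if $\mathbf y\not\ge\mathbf h_i$, and $z_i(\mathbf y)=0$ otherwise.

By taking finite differences, every function of one coordinate on $\mathcal G$ is an affine function of the axis components of $\mathbf z(\mathbf y)$. A pair scenario is satisfied exactly when $y_r^{(j)}\ge a$ and $y_s^{(D-j)}\ge b$. So every local function is likewise an affine function of $\mathbf z(\mathbf y)$. If its terms are integers bounded in absolute value by $T$, then its coefficients are integers of size $O(T)$.

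*Two auxiliary functions.* Define

$$\sigma(\mathbf y)=N'-\sum_{r=1}^m\xi(y_r)-y_d .$$

It decreases strictly in each coordinate, so its coefficients on all axis scenarios are positive integers. Each $(y_1,\dots,y_m)$ has exactly one extension to a point of $\mathcal G$ with $\sigma=0$. We identify $C$ with the set of $\mathbf y\in\mathcal G$ having $\sigma=0$ and $\kappa=\kappa_0$.

Put $Y_j=\sum_{r\le m}y_r^{(j)}$. Twice the number of satisfied pair scenarios is

$$2\sum_{j=1}^{D-1}\sum_{r<s\le m}y_r^{(j)}y_s^{(D-j)}=\sum_{j=1}^{D-1}\Big(Y_jY_{D-j}-\sum_{r\le m}y_r^{(j)}y_r^{(D-j)}\Big).$$

No carries occur in $\sum_r\xi(y_r)$. When $\sigma=0$, the value $y_d$ therefore determines the digit sum at each depth, and hence every $Y_j$. Consequently there are integer functions $g_r=O(N)$ such that

$$g(\mathbf y)=2\sum_{i\text{ pair}}z_i(\mathbf y)+\sum_{r=1}^dg_r(y_r)$$

vanishes whenever $\sigma(\mathbf y)=0$. Adding multiples of $g$ lets us raise all pair coefficients of a function without changing its values where $\sigma=0$.

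*The probabilities.* Consider

$$\Phi=\kappa-\kappa_0+K_1g+K_2\sigma .$$

Choose an integer $K_1=O(B^{\gamma+1})$ that makes all pair coefficients positive. Then choose an integer $K_2=O(NB^{\gamma+1})$ that makes all axis coefficients positive and satisfies $|\Phi-K_2\sigma|<K_2$ on $\mathcal G$. We obtain $\Phi(\mathbf y)=\sum_ia_iz_i(\mathbf y)-\mu$, where the sum is over the nonzero scenarios and the $a_i$ are positive integers. Moreover,

$$\Phi(\mathbf y)\le0\iff\sigma(\mathbf y)<0,\ \text{ or }\ \sigma(\mathbf y)=0\text{ and }\kappa(\mathbf y)\le\kappa_0 . \tag{6}$$

At the largest point of $\mathcal G$ we have $\mathbf z=0$ and $\sigma=-N'$. This gives $K_2(N'-1)<\mu<K_2(N'+1)$. At the origin, every nonzero scenario is violated and $\sigma=N'$. This gives $\sum_ia_i-\mu<K_2(N'+1)<2\mu$.

Set $\pi_i=\tau a_i/\mu$, and assign the remaining probability to the zero scenario. That probability exceeds $1-3\tau>\tau$, so the zero scenario is never dropped and can be given the integer weight $\mu+1$. Finally,

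$$\mu=O(N^2B^{\gamma+1})=O(N^{\theta+2+2/D}),$$

which proves the first claim for large $B$.

*The valid inequalities.* A point $(\mathbf y,\mathbf z(\mathbf y))$ with $\mathbf y\in\mathcal G$ lies in $\mathcal Q$ exactly when (6) holds. Every point of $\mathcal Q$ dominates such a point, namely the one given by the componentwise maximum of its kept scenarios.

Let $f$ be a local function that is nonnegative on $C$. Write $\bar y_r$ for the largest value of coordinate $r$ in $\mathcal G$. Consider the affine function of $(\mathbf y,\mathbf z)$ given by

$$\tilde f=f+K_3(\kappa_0-\kappa)+K_4g-K_5\sigma+K_6\sum_{r=1}^d\Big(y_r-\bar y_r+\sum_{i\text{ on axis }r}z_i\Big),$$

where $f,\kappa,g,\sigma$ are expressed in terms of $\mathbf z$. The last sum vanishes at every point $(\mathbf y,\mathbf z(\mathbf y))$ with $\mathbf y\in\mathcal G$. We choose positive constants in the following order.

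1. $K_3$ makes $\tilde f$ nonnegative at the points with $\sigma=0$ and $\kappa<\kappa_0$.
2. $K_4$ makes all pair coefficients nonnegative.
3. $K_5$ makes $\tilde f$ nonnegative at the points with $\sigma<0$.
4. $K_6$ makes all axis coefficients nonnegative.

No choice undoes an earlier one, and $\tilde f=f$ on $C$. By (6), $\tilde f$ is nonnegative at every feasible point $(\mathbf y,\mathbf z(\mathbf y))$. All its variables have nonnegative coefficients. Hence $\tilde f\ge0$ is valid for $\mathcal D$, and thus for $P$.

The points $(\mathbf y,\mathbf z(\mathbf y))$ with $\mathbf y\in C$ belong to $P$. Proposition 3.1 and Theorem 3.2 now give

$$\operatorname{xc}(P)+1\ \ge\ B^{mD-2\eta+\gamma-3}\ \ge\ N^{m/2+\theta-(m/2+3)/D}.$$

Since $n=O(N)$, the second claim follows for large $B$. □

Combining the bounds shows how the size depends on the precision of the probabilities.

**Corollary 4.1.1** *Let $d\ge3$ and $t>2$. Consider the instances with $d$ rows whose knapsack constraint is equivalent to one with positive integer data and capacity at most $n^t$. Let $e(d,t)$ be the infimum of all $e$ such that $\operatorname{xc}(\mathcal D)=O(n^e)$ on these instances. Then*

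$$\min\Big\{\frac d2+t-\frac52,\ \frac{3(d-1)}4\Big\}\ \le\ e(d,t)\ \le\ \min\Big\{\frac d2+t+1,\ \rho_d\Big\}.$$

**Proof** The upper bound follows from Theorems 2.1 and 2.2, because $\operatorname{xc}(\mathcal D)\le\operatorname{xc}(\operatorname{conv}\mathcal Q)+n+d$. For the lower bound, apply Theorem 4.1 with $\theta=\min\{t-2-\epsilon,(d-1)/4\}$ and let $\epsilon\to0$. □

## 5 Conclusion and future research

For a fixed number $d\ge3$ of rows and general probabilities, the worst-case exponent of the extension complexity of $\mathcal D$ lies between $3(d-1)/4$ and $3d/4+1/(4d)$. About a quarter of the exponent of threshold enumeration can therefore be saved. No linear formulation that is exact for all nonnegative objectives can save substantially more, whether it comes from aggregation, blending or another construction.

We have not closed the remaining gap of less than one in the exponent. It is also open whether the projection onto $\mathbf y$ admits smaller formulations. Finally, the formulations of Section 2 can be applied to small groups of rows within a larger CCP. Their computational value in that role remains to be tested.
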